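# A Short Proof of the Asymptotic Efficiency of Bayes Estimators in Models with Parameter-Dependent Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirano and Porter showed that Bayes estimators are locally asymptotically minmax in regression models whose support boundary depends on the parameters. We give a short, self-contained proof of their theorem, for general covariates and their full class of priors and loss functions. One expansion of the Hellinger transform yields both the limiting likelihood ratio process and the bounds needed to integrate it. One convergence lemma, applied to two priors, then yields the limit distribution and the minmax bound. We use a subset of the original regularity conditions, together with identification of the true parameter. The original statement omits identification, and we show by example that it is false without it.

## 1 Introduction

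This paper gives a short proof of the main theorem of Hirano and Porter (2003), henceforth HP.\* The theorem concerns models, common in the study of auctions and search, in which an outcome is bounded below by a function of covariates and unknown parameters. It identifies the limit distribution of Bayes estimators and shows that they are efficient in the local asymptotic minmax sense.

Likelihood theory for densities with jumps was developed, without covariates, by Ibragimov and Hasminskii (1981), Pflug (1983), and Ghosal and Samanta (1995). Chernozhukov and Hong (2004) allow for covariates and a wider class of jumps, and establish optimality in terms of average risk. Shimizu and Otsu (2026) study optimal tests with discrete covariates. The proofs for Bayes estimators that we know of follow the program of Ibragimov and Hasminskii. In HP, the limit of the likelihood ratios is found from a second-order expansion and a conditional central limit theorem. Eight lemmas then lead to the limit of the estimator. Nine more repeat the argument for the limit process, so that a general minmax theorem can be invoked.

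Our proof has four lemmas, and its economy has three sources. First, the local analysis of the model is a single dominated convergence calculation, which expands the integral of a geometric mean of densities. This gives the Gaussian and Poisson parts of the limit, their independence, and both Hellinger bounds. No central limit theorem, information equality, or second derivative is involved. Second, we treat the unnormalized posterior as a random element of a weighted $L^1$ space. Posterior loss is continuous on that space, so no ratio of integrals has to be estimated. Third, we let the true parameter and the prior vary with the sample size. The minmax bound is then a second application of the lemma that gives the limit distribution, and continuity of the limiting risk is never needed.

The tools themselves are classical. Hellinger transforms are a standard way to establish convergence of experiments (Le Cam (1986), Strasser (1985)), and Poisson limit experiments for boundary problems appear in Janssen and Reiss (1988) and Janssen and Marohn (1994). Two-point Hellinger expansions for nonregular models are studied by Lin, Martin, and Yang (2019), and $L^1$ limits of posteriors by Ghosal, Ghosh, and Samanta (1995). Our discretization and small-ball estimates adapt Lemmas 1.5.1 and 1.5.2 of Ibragimov and Hasminskii (1981), and distant parameter values are handled as in Schwartz (1965). Bounding minmax risk by the Bayes risk of a local prior is also standard; see Theorem 1.9.1 of Ibragimov and Hasminskii (1981), and Strasser (1982). Our contribution is the joint expansion in Lemma 1 and the reduction of the whole theorem to it. None of the asymptotic results just cited is used in the proof.

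One correction to the statement is necessary. The conditions in HP do not prevent a distant parameter value from generating the same distribution as the true one, and Appendix A shows that the theorem can then fail. We therefore assume that the true value is identified. This is implicit in HP, whose Lemma 6 implies it.

Section 2 illustrates the method with uniform data. Section 3 gives the expansion and the limit of the likelihood ratios. Section 4 states the main theorem, and Section 5 concludes. All proofs are in Appendix B.

\*References to HP use the numbering of the version dated October 16, 2002, in which the main result is Theorem 3. We have not compared that version with the published one.

## 2 Uniform Model

Let $p_\theta$ be the $U[0,\theta]$ density. Take weights $s_0,\dots,s_m>0$ that sum to one, and local alternatives $\theta^j=\theta-h^j/n$. The *Hellinger transform* of a sample of size $n$ is

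$$
\Big(\int\prod_j p_{\theta^j}^{s_j}\Big)^n=\Big(\frac{\min_j\theta^j}{\prod_j(\theta^j)^{s_j}}\Big)^n\longrightarrow\exp\Big(-\frac{\max_jh^j-\sum_js_jh^j}{\theta}\Big).
$$

This formula can be read in two ways. When $h^0=0$, the left side is a mixed moment of the likelihood ratios at $h^1,\dots,h^m$. The right side is the same moment of the process $e^{h/\theta}\mathbf 1(W\ge h)$, where $W$ is exponential with mean $\theta$. So the formula identifies the limit process.

With two points and equal weights, the limit is $\exp(-|h^1-h^0|/2\theta)$. This is small for distant points, which controls the tails of the posterior. It is near one for nearby points, which allows integrals to be replaced by sums. Both readings survive in the general model.

## 3 Limit Likelihood Ratios for Regression Models with Parameter-Dependent Support

Write $\alpha=(\theta,\gamma)\in\Theta\times\Gamma\subset\mathbb R^k\times\mathbb R^d$ and $q=k+d$, and fix $\alpha_0=(\theta_0,\gamma_0)$.

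**Assumption 1** *The pairs $(y_i,x_i)$ are i.i.d. on $\mathcal Y\times\mathcal X$, where $\mathcal Y\subset\mathbb R$ is an interval containing the values of $g$. Their density with respect to $\nu=\text{Lebesgue}\times P_x$ is*

$$
p_\alpha(y,x)=f(y|x,\alpha)\,\mathbf 1(y\ge g(x,\theta)),
$$

*where $P_x$ is the law of $x_i$. The set $\Theta\times\Gamma$ is compact and contains an open ball $\mathcal N$ centered at $\alpha_0$.*

**Assumption 2** *For all $(y,x)$, $f$ and $g$ are continuous in the parameter, and continuously differentiable on $\mathcal N$. For each $x$, $f$ is positive and continuous in $(y,\alpha)$ on $\mathcal Y\times\mathcal N$. The envelope $p^*=\sup_{\alpha\in\mathcal N}p_\alpha$ is bounded.*

**Assumption 3** *With $S=\sup_{\alpha\in\mathcal N}\|\nabla_\alpha\ln f\|$, we have $\int S^2p^*\,d\nu<\infty$. Also, $E\sup_{\alpha\in\mathcal N}\|\nabla_\theta g(x,\theta)\|<\infty$.*

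Define

$$
\lambda(x)=f(g(x,\theta_0)|x,\alpha_0),\qquad \dot g(x)=\nabla_\theta g(x,\theta_0),\qquad \sigma(y,x)=\nabla_\gamma\ln f(y|x,\alpha_0),
$$

and let $I_\gamma=E_{\alpha_0}[\sigma\sigma']$.

**Assumption 4** *The matrix $I_\gamma$ is positive definite, and $\inf_{\|w\|=1}E[\lambda(x)|\dot g(x)'w|]>0$.*

These conditions are contained in Assumptions 1–6 of HP. We have only spelled out their conventions that $\alpha_0$ is interior and that $f$ is defined at and around the boundary. Joint continuity of $f$ follows from their equicontinuity in $y$. Our Assumption 3 consists of the second bound in their Assumption 3, together with their Assumption 5.

Fix weights $s_0,\dots,s_m>0$ summing to one, and let a bar denote the corresponding weighted average. For points $\alpha^j=(\theta^j,\gamma^j)$, set

$$
K(\alpha^0,\dots,\alpha^m)=E\Big[\lambda(x)\max_j\dot g(x)'(\theta^j-\bar\theta)\Big]+\frac12\sum_js_j(\gamma^j-\bar\gamma)'I_\gamma(\gamma^j-\bar\gamma),
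$$

$$
\Delta=\max_{i,j}\big(\|\theta^i-\theta^j\|+\|\gamma^i-\gamma^j\|^2\big).
$$

**Lemma 1** *Under Assumptions 1–3, as $\alpha^0,\dots,\alpha^m$ all tend to $\alpha_0$,*

$$
1-\int\prod_{j=0}^m p_{\alpha^j}^{s_j}\,d\nu=K(\alpha^0,\dots,\alpha^m)+o(\Delta).
$$

For $h=(u,v)$, let $\varphi_nh=(u/n,v/\sqrt n)$. Given any sequence $\alpha_n\to\alpha_0$, define

$$
Z_n(h)=\prod_{i=1}^n\frac{p_{\alpha_n+\varphi_nh}(y_i,x_i)}{p_{\alpha_n}(y_i,x_i)},
$$

with $Z_n(h)=0$ if $\alpha_n+\varphi_nh\notin\Theta\times\Gamma$. Probabilities involving $Z_n$ are computed under $\alpha_n$. Thus $Z_n(0)=1$ and $EZ_n(h)\le1$.

To construct the limit, let $T\sim N(0,I_\gamma)$. Independently, let $(e_i,\tilde x_i)$ be the points of a Poisson process on $(0,\infty)\times\mathcal X$ with mean measure $\lambda(x)\,de\,P_x(dx)$. Put

$$
Z(h)=\exp\Big(v'T-\tfrac12v'I_\gamma v+E[\lambda\dot g]'u\Big)D_u,\qquad D_u=\mathbf 1\big(e_i\ge\dot g(\tilde x_i)'u\text{ for all }i\big).
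$$

Then

$$
P(D_{u^1}=\dots=D_{u^m}=1)=\exp\big(-E[\lambda\max(0,\dot g'u^1,\dots,\dot g'u^m)]\big),\tag{1}
$$

so $Z$ is the limit process in Theorem 2 of HP.

**Theorem 1** *Under Assumptions 1–4 there is an open ball $\mathcal N_0\subset\mathcal N$, centered at $\alpha_0$, such that the following hold for every sequence $\alpha_n\to\alpha_0$ in $\mathcal N_0$.*

*(a) The finite-dimensional distributions of $Z_n$ converge to those of $Z$.*

*(b) There are $c,C>0$ such that, for all $n$ and all $h,h'$ in $G_n=\varphi_n^{-1}(\mathcal N_0-\alpha_n)$,*

$$
EZ_n(h)^{1/2}\le Ce^{-c\|h\|},\qquad E|Z_n(h)-Z_n(h')|\le C\|h-h'\|^{1/2}.\tag{2}
$$

*The process $Z$ satisfies (2) on all of $\mathbb R^q$.*

## 4 Limit Distribution and Efficiency of Bayes Estimators

Given a prior density $\pi$ and a loss function $l$, a *Bayes estimator* $\tilde\alpha_n$ is any measurable minimizer over $\tilde\alpha$ of

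$$
\int_{\Theta\times\Gamma}l\big(\varphi_n^{-1}(\tilde\alpha-\alpha)\big)\prod_{i=1}^np_\alpha(y_i,x_i)\,\pi(\alpha)\,d\alpha .
$$

The minimum may be taken over $\mathbb R^q$ or over $\Theta\times\Gamma$. The risk of an estimator $\hat\alpha$ is $R_n(\hat\alpha,\alpha)=E_\alpha\,l(\varphi_n^{-1}(\hat\alpha-\alpha))$.

We need three more conditions. The first is identification. The other two are Assumptions 7 and 8 of HP, since a prior with a polynomial majorant is bounded on a compact set.

**Assumption 5** *If $\alpha\ne\alpha_0$, then $p_\alpha$ and $p_{\alpha_0}$ define different distributions.*

**Assumption 6** *The loss $l:\mathbb R^q\to[0,\infty)$ satisfies:*

*(a) $l$ is continuous, $l(0)=0$, and $l$ is not identically zero;*

*(b) $l$ has a polynomial majorant;*

*(c) for some $H_0,\eta>0$ and all $H\ge H_0$, $\ \sup_{\|t\|\le H^\eta}l(t)\le\inf_{\|t\|\ge H}l(t)$.*

**Assumption 7** *The prior $\pi$ is bounded, and is continuous and positive at $\alpha_0$.*

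**Theorem 2** *Suppose that Assumptions 1–7 hold and that, almost surely,*

$$
\psi(t)=\frac{\int l(t-h)Z(h)\,dh}{\int Z(h)\,dh}
$$

*attains its minimum at a unique point $\tau$. Then $L=E\,l(\tau)$ is finite, and the following hold.*

*(a) Under any sequence $\alpha_n\to\alpha_0$, $\ \varphi_n^{-1}(\tilde\alpha_n-\alpha_n)\rightsquigarrow\tau$ and $R_n(\tilde\alpha_n,\alpha_n)\to L$. In particular, under $\alpha_0$,*

$$
\big(n(\tilde\theta_n-\theta_0),\sqrt n(\tilde\gamma_n-\gamma_0)\big)\rightsquigarrow\tau .
$$

*(b) The Bayes estimator is asymptotically efficient at $\alpha_0$:*

$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\|\alpha-\alpha_0\|<\delta}R_n(\tilde\alpha_n,\alpha)=L=\lim_{M\to\infty}\liminf_{n\to\infty}\inf_{\hat\alpha}\sup_{\|h\|\le M}R_n(\hat\alpha,\alpha_0+\varphi_nh),
$$

*where the infimum is over all estimators, including randomized ones.*

**Remarks:** For fixed $\delta$ and $M$, the neighborhood on the right in (b) eventually lies inside the one on the left. Hence (b) gives efficiency over fixed small neighborhoods, as in Ibragimov and Hasminskii (1981), and also over local parameter sets.

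If the hypotheses hold at every point of a compact set, then (a) shows that the risks converge uniformly on that set to a continuous limit. With (b), this gives efficiency on each of its open subsets.

Assumption 5 is used only to control $Z_n$ outside $G_n$. The lower bound in (b) therefore holds without it, and so does the whole theorem if $\pi$ vanishes outside $\mathcal N_0$.

## 5 Conclusion

We have derived the limit distribution and efficiency of Bayes estimators from one expansion of the Hellinger transform. Discrete and continuous covariates are treated together, and the loss need not be convex or symmetric. After Theorem 1, the argument uses only identification and $L^1$ continuity of the densities. It therefore applies to other i.i.d. models in which the conclusions of that theorem can be verified at polynomial rates.

## A Failure without Identification

Take no covariates, $\mathcal Y=[0,2]$, $\Theta=[0,1]$, $\Gamma=[-2,2]$, and

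$$
g(\theta)=\theta,\qquad f(y|\alpha)=\frac{e^{\gamma^2y}}{\int_\theta^2e^{\gamma^2t}\,dt},\qquad \alpha_0=(1/2,1).
$$

Use a flat prior and squared error loss. The function $f$ is smooth and positive on a compact set, and $\nabla_\theta g=1$. Near $\alpha_0$, the information for $\gamma$ is $4\gamma^2\mathrm{Var}_\alpha(y)$, which is bounded away from zero, as is the probability that $y$ exceeds any nearby boundary. So Assumptions 1–8 of HP hold. The function $\psi$ is a strictly convex quadratic and has a unique minimizer.

However, the posterior is symmetric under $\gamma\mapsto-\gamma$. Hence $\tilde\gamma_n=0$ for every $n$, and $\sqrt n(\tilde\gamma_n-\gamma_0)\to-\infty$. Both conclusions of the theorem fail.

## B Proofs of Theorems

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, which is taken sufficiently large.

**PROOF of Lemma 1:** Consider any sequence of configurations tending to $\alpha_0$, with $0<\Delta\le1$. Write $f_j=f(y|x,\alpha^j)$, $g_j=g(x,\theta^j)$, and $g^+=\max_jg_j$. The quantity to be expanded is

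$$
\int\Big(\sum_js_jp_{\alpha^j}-\prod_jp_{\alpha^j}^{s_j}\Big)d\nu .
$$

We split the integral at $y=g^+$.

Below $g^+$ the product vanishes, so the contribution is $\sum_js_jE\int_{g_j}^{g^+}f_j\,dy$. By the mean value theorem, for each $x$,

$$
g^+-g_j=\max_i\dot g'(\theta^i-\theta^j)+o(\Delta),\qquad g^+-g_j\le\Delta\sup_{\mathcal N}\|\nabla_\theta g\|.
$$

On $[g_j,g^+]$, the function $f_j$ is bounded by a constant and tends uniformly to $\lambda(x)$. Dominated convergence, applied to the remainder divided by $\Delta$, shows that the contribution is

$$
E\Big[\lambda\sum_js_j\max_i\dot g'(\theta^i-\theta^j)\Big]+o(\Delta)=E\Big[\lambda\max_i\dot g'(\theta^i-\bar\theta)\Big]+o(\Delta).
$$

Above $g^+$, let $F=\prod_jf_j^{s_j}$ and $r_j=\ln(f_j/F)$. Since $\sum_js_jr_j=0$, Taylor's formula for the exponential gives

$$
\sum_js_jf_j-F=F\sum_js_j(e^{r_j}-1-r_j)=\frac12\sum_js_j\tilde f_jr_j^2,
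$$

with $\tilde f_j$ between $F$ and $f_j$. The function $\tilde f_j\mathbf 1(y\ge g^+)$ is at most $p^*$ and tends to $p_{\alpha_0}$ almost everywhere.

Since $\|\alpha^i-\alpha^j\|^2\le\Delta$, the mean value theorem gives $r_j^2\le S^2\Delta$. Since $\|\theta^j-\bar\theta\|\le\Delta$, it also gives $r_j=\sigma'(\gamma^j-\bar\gamma)+o(\Delta^{1/2})$ at each $(y,x)$. Dominated convergence, now with envelope $2S^2p^*$, shows that this region contributes

$$
\frac12\sum_js_j(\gamma^j-\bar\gamma)'I_\gamma(\gamma^j-\bar\gamma)+o(\Delta).\qquad\square
$$

**PROOF of Theorem 1:** (a) Fix $h^1,\dots,h^m$ and put $h^0=0$. At the points $\alpha_n+\varphi_nh^j$ we have $\Delta=O(1/n)$, and $K$ takes the value $K(h^0,\dots,h^m)/n$. By Lemma 1,

$$
E\prod_{j=1}^mZ_n(h^j)^{s_j}=\Big(\int\prod_{j=0}^mp_{\alpha_n+\varphi_nh^j}^{s_j}\,d\nu\Big)^n\longrightarrow e^{-K(h^0,\dots,h^m)}.
$$

By (1) and the normal moment generating function,

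$$
E\prod_{j=1}^mZ(h^j)^{s_j}=\exp\Big(\tfrac12\bar v'I_\gamma\bar v-\tfrac12\sum_js_j(v^j)'I_\gamma v^j+E[\lambda\dot g]'\bar u-E\big[\lambda\max_{0\le j\le m}\dot g'u^j\big]\Big),
$$

which is also $e^{-K(h^0,\dots,h^m)}$.

It remains to see that these moments determine the limit. Because $EZ_n(h)\le1$, the vectors $(Z_n(h^j))_{j=1}^m$ are tight. The products above are uniformly integrable, since their $(1-s_0)^{-1}$th powers have mean at most one. Thus any subsequential limit $(Y_j)$ satisfies

$$
E\prod_{j\in J}Y_j^{s_j}=E\prod_{j\in J}Z(h^j)^{s_j}
$$

for every nonempty $J\subset\{1,\dots,m\}$ and all positive exponents with sum below one.

The left side is the Laplace transform of the law of $(\ln Y_j)_{j\in J}$, restricted to the event that all these coordinates are finite. A finite measure is determined by its Laplace transform on an open set where the transform is finite. Hence $P(Y_j>t_j,\ j\in J)$ agrees with the corresponding probability for $Z$, for all $J$ and all $t_j\ge0$. These probabilities determine a law on $[0,\infty)^m$.

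(b) Let $\rho=\int(p_{\alpha^0}p_{\alpha^1})^{1/2}d\nu$. For two points with equal weights,

$$
K=\tfrac12E\big[\lambda|\dot g'(\theta^1-\theta^0)|\big]+\tfrac18(\gamma^1-\gamma^0)'I_\gamma(\gamma^1-\gamma^0).
$$

By Assumption 4 and Lemma 1, there is a ball $\mathcal N_0$ on which $c\Delta\le1-\rho\le C\Delta$. For the points $\alpha_n$ and $\alpha_n+\varphi_nh$, this gives

$$
EZ_n(h)^{1/2}=\rho^n\le e^{-c(\|u\|+\|v\|^2)}\le Ce^{-c\|h\|}.
$$

Next, $E|Z_n(h)-Z_n(h')|$ is at most the $L^1$ distance between the sample densities at $\alpha_n+\varphi_nh$ and $\alpha_n+\varphi_nh'$. This distance is at most 2. By the Cauchy–Schwarz inequality it is also at most

$$
\big(8(1-\rho^n)\big)^{1/2}\le\big(8n(1-\rho)\big)^{1/2}\le C\big(\|u-u'\|+\|v-v'\|^2\big)^{1/2}.
$$

Together these give the second bound in (2). Every bounded set eventually lies in $G_n$, so both bounds pass to $Z$ by (a) and Fatou's lemma. □

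**PROOF of Theorem 2:** Fix a sequence $\alpha_n\to\alpha_0$. We first show that $Z_n$ has integrable tails, then that it converges as an integrable function, and then that minimizers of posterior loss converge.

**Lemma 2** *For some $a>0$, the variables $N_n=\int e^{a\|h\|}Z_n(h)\,dh$ satisfy $EN_n^{1/2}\le C$. The same bound holds with $Z$ in place of $Z_n$.*

PROOF: The square root is subadditive, so we may divide the domain of integration into pieces.

We begin with $G_n$. Tile $\mathbb R^q$ by unit cubes, and let $Q$ be one at distance $r$ from the origin. Cut $Q$ into $j^q$ equal subcubes, and choose a point $h_i\in G_n$ in each subcube that meets $G_n$. Write $[h]$ for the point chosen in the subcube containing $h$. Then

$$
\int_{Q\cap G_n}Z_n\le\sum_iZ_n(h_i)+\int_{Q\cap G_n}|Z_n(h)-Z_n([h])|\,dh .
$$

By (2) and Jensen's inequality,

$$
E\Big(\int_{Q\cap G_n}Z_n\Big)^{1/2}\le Cj^qe^{-cr}+Cj^{-1/4}.
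$$

With $j=\lceil e^{cr/(2q)}\rceil$, the right side is at most $Ce^{-cr/(8q)}$. After multiplication by $e^{a(r+\sqrt q)/2}$, these bounds are summable over $Q$ if $a<c/(4q)$. The same argument, with $\mathbb R^q$ in place of $G_n$, proves the claim for $Z$.

Now let $\beta$ belong to the compact set $(\Theta\times\Gamma)\setminus\mathcal N_0$. By Assumption 5 there is a bounded function $\zeta(y,x)$ with $E_{\alpha_0}\zeta<0<E_\beta\zeta$. After multiplying $\zeta$ by a small positive number, we have $E_{\alpha_0}e^{\zeta}<1$ and $E_\beta e^{-\zeta}<1$.

The map $\alpha\mapsto p_\alpha$ is continuous in $L^1(\nu)$, by Assumption 2 and Scheffé's lemma. So there are $\varrho<1$ and a neighborhood $U$ of $\beta$ in $\Theta\times\Gamma$ such that $E_{\alpha_n}e^\zeta\le\varrho$ for large $n$ and $E_\alpha e^{-\zeta}\le\varrho$ for $\alpha\in U$. Put $W=\prod_ie^{\zeta(y_i,x_i)}$ and $U_n=\varphi_n^{-1}(U-\alpha_n)$. By the Cauchy–Schwarz inequality,

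$$
E\Big(\int_{U_n}Z_n\Big)^{1/2}\le(EW)^{1/2}\Big(\int_{U_n}E[Z_n(h)/W]\,dh\Big)^{1/2}\le Cn^{q/2}\varrho^n .
$$

Finitely many such $U$ cover the compact set, and $\|h\|\le Cn$ on each $U_n$. Their total contribution to $EN_n^{1/2}$ therefore tends to zero if $a$ is small enough. □

Let $\mathbb B$ be the separable Banach space of functions with finite norm $\|z\|_{\mathbb B}=\int e^{a\|h\|/2}|z(h)|\,dh$. Call a sequence of nonrandom measurable functions $w_n$ a *weight sequence* if $0\le w_n\le C$ and $w_n\to1$ uniformly on bounded sets.

**Lemma 3** *For every weight sequence, $w_nZ_n\rightsquigarrow Z$ in $\mathbb B$.*

PROOF: For $M\ge1$, cut $[-M,M]^q$ into finitely many small cubes. Let $A_Mz$ be the step function that equals, on each small cube, the value of $z$ at its center, and that vanishes outside $[-M,M]^q$. By Theorem 1(a), $A_MZ_n\rightsquigarrow A_MZ$ in $\mathbb B$.

By (2), we can choose the small cubes so that the part of $\|Z_n-A_MZ_n\|_{\mathbb B}$ coming from $[-M,M]^q$ has mean at most $1/M$ for all large $n$. Replacing the first $Z_n$ by $w_nZ_n$ changes this mean by $o(1)$, since $EZ_n(h)\le1$. Outside $[-M,M]^q$, the norm of $w_nZ_n$ is at most $Ce^{-aM/2}N_n$. By Lemma 2 and Markov's inequality, for every $\varepsilon>0$,

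$$
\lim_{M\to\infty}\limsup_{n\to\infty}P\big(\|w_nZ_n-A_MZ_n\|_{\mathbb B}>\varepsilon\big)=0 .
$$

In the same way, $A_MZ\to Z$ in probability. This display and the two convergences for $A_MZ_n$ and $A_MZ$ are exactly the hypotheses of the approximation theorem for weak convergence (Billingsley (1999), Theorem 3.2), whose conclusion is $w_nZ_n\rightsquigarrow Z$. □

Define $\Psi(t,z)=\int l(t-h)z(h)\,dh$. For $t$ in a bounded set, $l(t-h)\le Ce^{a\|h\|/2}$. By dominated convergence, $\Psi$ is therefore jointly continuous on $\mathbb R^q\times\mathbb B$.

Let $B_\delta$ be the ball of radius $\delta\le1$ about the origin, and $|B_\delta|$ its volume. Since $Z_n(0)=1$, (2) and Markov's inequality give

$$
P\Big(\int_{B_\delta}Z_n<\tfrac12|B_\delta|\Big)\le2\sup_{h\in B_\delta}E|Z_n(h)-1|\le C\delta^{1/2}.\tag{3}
$$

The same holds for $Z$. Thus $0<\int Z<\infty$ almost surely, and $\tau$ is the unique minimizer of $\Psi(\cdot,Z)$.

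**Lemma 4** *Let $w_n$ be a weight sequence. Let $\tau_n$ be random vectors such that, almost surely, $\Psi(\tau_n,w_nZ_n)\le\Psi(t,w_nZ_n)$ for all $t\in G_n$. Then $\tau_n\rightsquigarrow\tau$ and $E\,l(\tau_n)\to L<\infty$.*

PROOF: We first bound the tails of $\tau_n$. In Assumption 6(c) we may take $\eta\le1$ and $H_0\ge1$. Let $2\kappa>0$ be a value of $l$, and enlarge $H_0$ so that this value is attained within distance $H_0^\eta$ of the origin. Choose $\delta_0\le1$ with $l\le\kappa$ on $B_{\delta_0}$.

Let $H\ge H_0$ and $\varepsilon=e^{-aH^\eta/2}$. We claim that if $\|t\|\ge2H$, then for all $h$,

$$
l(t-h)-l(-h)\ge\kappa\,\mathbf 1(h\in B_{\delta_0})-C\varepsilon e^{a\|h\|}.\tag{4}
$$

If $\|h\|\le H^\eta$, then $\|t-h\|\ge H$, so $l(t-h)\ge\max\{2\kappa,l(-h)\}$ by Assumption 6(c). If $\|h\|>H^\eta$, then $l(-h)\le Ce^{a\|h\|/2}\le C\varepsilon e^{a\|h\|}$. This proves (4).

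On the event $\|\tau_n\|\ge2H$, put $t=\tau_n$ in (4) and integrate against $w_nZ_n$. The left side has a nonpositive integral, because $0\in G_n$. Since $w_n\ge1/2$ on $B_{\delta_0}$ for large $n$, it follows that $\int_{B_\delta}Z_n\le C\varepsilon N_n$ for every $\delta\le\delta_0$. By (3) and Lemma 2,

$$
P(\|\tau_n\|\ge2H)\le C\delta^{1/2}+C(\varepsilon\delta^{-q})^{1/2}.
$$

Taking $\delta=\delta_0\varepsilon^{1/(q+1)}$, we obtain

$$
P(\|\tau_n\|\ge2H)\le Ce^{-cH^\eta}.
$$

So $\tau_n$ is tight, and $l(\tau_n)$ is uniformly integrable by Assumption 6(b).

By Lemma 3, the pairs $(\tau_n,w_nZ_n)$ are tight in $\mathbb R^q\times\mathbb B$. Let $(\tau^*,Z^*)$ be a subsequential limit, so that $Z^*$ has the law of $Z$. For fixed $t$, the set $\{(s,z):\Psi(s,z)\le\Psi(t,z)\}$ is closed, and it contains $(\tau_n,w_nZ_n)$ almost surely for large $n$. By the portmanteau theorem it contains $(\tau^*,Z^*)$ almost surely.

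Applying this to all rational $t$ and using continuity, we see that $\tau^*$ minimizes $\Psi(\cdot,Z^*)$. By uniqueness, $\tau^*$ has the law of $\tau$. Hence $\tau_n\rightsquigarrow\tau$, and uniform integrability gives convergence of the expected losses. □

We now apply Lemma 4 twice.

*The Bayes estimator.* Take $w_n(h)=\pi(\alpha_n+\varphi_nh)/\pi(\alpha_0)$, with $\pi=0$ off the parameter space. This is a weight sequence by Assumption 7. After the change of variables $\alpha=\alpha_n+\varphi_nh$, the definition of $\tilde\alpha_n$ shows that $\tau_n=\varphi_n^{-1}(\tilde\alpha_n-\alpha_n)$ satisfies the hypothesis of Lemma 4. This proves (a).

The first equality in (b) follows. If it failed, there would be $n_1<n_2<\cdots$ and points $\alpha_{n_j}\to\alpha_0$ at which the risk stays away from $L$, contrary to (a). That equality also shows that the right-hand expression in (b) is at most $L$.

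*The lower bound.* Let

$$
r_n(M)=\inf_{\hat\alpha}\sup_{\|h\|\le M}R_n(\hat\alpha,\alpha_0+\varphi_nh),
$$

and take any $M_n\to\infty$ with $M_n/\sqrt n\to0$. Let $\alpha_n^*$ be a Bayes estimator, minimizing over $\mathbb R^q$, for the uniform prior on $\{\alpha_0+\varphi_nh:\|h\|\le M_n\}$.

Such an estimator exists. For almost every sample, the posterior loss is continuous in the local estimate $t$. By Assumption 6(c), outside a nonrandom compact ball it is no smaller than at $t=0$. A function that is measurable in the data and continuous on a compact set has a measurable minimizer there (Aliprantis and Border (2006), Theorem 18.19).

Choose any $h_n$ with $\|h_n\|\le M_n-\sqrt{M_n}$. Then $\alpha_n=\alpha_0+\varphi_nh_n\to\alpha_0$, and $w_n(h)=\mathbf 1(\|h_n+h\|\le M_n)$ is a weight sequence. Lemma 4 gives $R_n(\alpha_n^*,\alpha_n)\to L$.

Since $h_n$ was arbitrary, the risk of $\alpha_n^*$ tends to $L$ uniformly on the ball $\|h\|\le M_n-\sqrt{M_n}$. This ball has prior probability $(1-M_n^{-1/2})^q\to1$. The maximum risk of any estimator, randomized or not, is at least its average risk under the prior, and hence at least that of $\alpha_n^*$. As the loss is nonnegative,

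$$
\liminf_{n\to\infty}r_n(M_n)\ge L.\tag{5}
$$

Finally, $r_n(M)$ is nondecreasing in $M$. Suppose that $\lim_M\liminf_nr_n(M)<L'<L$. Then there are $n_1<n_2<\cdots$ with $n_j\ge j^4$ and $r_{n_j}(j)<L'$. Setting $M_n=j$ for $n_j\le n<n_{j+1}$ contradicts (5). This proves the second equality in (b). □
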